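# Implicit Curvature Sketching with Application in Low-Memory Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The known polynomial-time methods for black-box convex minimization keep a $d\times d$ matrix or an object of comparable size. Matrix sketches such as frequent directions need less memory, but they are accurate only when the spectrum decays. We introduce implicit curvature sketching (ICS), which stores the places where curvature can be measured and recovers the matrix by querying the objective again. ICS needs no spectral assumption. For every fixed $\gamma>0$, it gives a randomized algorithm that minimizes a convex function to accuracy $2^{-L}$ in time polynomial in $d$ and $L$, using $O(d^{1+\gamma}L^2)$ bits of memory and only function values. The function must have a Lipschitz Hessian, but all its smoothness constants may be as large as $2^L$. Thus quadratic memory is not necessary for polynomial-time smooth convex minimization. The result extends to all Lipschitz convex functions under a local oracle, and to linear programming and margin losses over data streams.

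## 1. Introduction

A stored matrix is the usual means of making an optimization method insensitive to conditioning. Cutting-plane methods (Grötschel et al., 1988; Vaidya, 1996) minimize a convex function in time polynomial in the dimension $d$ and in $\log(1/\epsilon)$, and they keep about $d^2$ numbers. Newton-type methods, including the online Newton step (Hazan et al., 2007), need the same space. Gradient methods keep $O(d)$ numbers, but their running time is polynomial in $1/\epsilon$ or in the condition number.

Sketching aims to combine the advantages of the two families. Frequent directions (Liberty, 2013; Ghashami et al., 2016) maintains a low-rank approximation of a covariance matrix, and Luo et al. (2016) used it inside the online Newton step. The robust frequent directions method of Luo et al. (2019) adds an adaptive multiple of the identity, which halves the error bound and improves the conditioning. All these guarantees depend on the tail of the spectrum. Some such dependence is unavoidable for a self-contained sketch: there are $2^{\Omega(d^2)}$ well-separated subspaces of dimension $d/2$, and a preconditioner for a very ill-conditioned matrix can identify one of them.

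Whether optimization itself needs quadratic memory is a different question, posed by Woodworth and Srebro (2019). Lower bounds show that saving memory costs additional queries (Marsden et al., 2022; Blanchard et al., 2023a; Chen and Peng, 2023; Menart et al., 2026). For feasibility with a general separation oracle the cost is severe. With nearly linear memory it is polynomial in $1/\epsilon$ (Blanchard, 2024), and Yu and Blanchard (2026) give exponential tradeoffs at high accuracy. On the algorithmic side, Blanchard et al. (2023b) use $O((d^2/p)\log(1/\epsilon))$ bits and $(O((d/p)\log(1/\epsilon)))^p$ queries, so a polynomial query bound saves only a constant factor of memory. Better results are known for special objectives, such as linear systems (Liu et al., 2025) and functions with few scales (Kelner et al., 2022). To our knowledge, no polynomial-time algorithm with $d^{2-\delta}$ memory was known for general smooth convex functions.

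We give such an algorithm, and its memory exponent can be taken arbitrarily close to one.

> **Main result (Theorem 3).** Fix $\gamma>0$. Let $f$ be convex on the unit ball of $\mathbb R^d$, with its value, gradient, Hessian and Hessian Lipschitz constant bounded by $2^L$, where $L\ge\log_2 d$. Then $f$ can be minimized to accuracy $2^{-L}$ from function values in $\mathrm{poly}(d,L)$ time and $O(d^{1+\gamma}L^2)$ bits.

The counting obstruction does not apply because the objective can be queried again. Our sketch, which we call *implicit curvature sketching* (ICS), records a few low-dimensional affine subspaces and a pseudorandom set of points on each. The matrix it represents is a weighted sum of the Hessians at those points.

The difficulty is to find useful points. A function in our class may be almost polyhedral, with all its curvature in an exponentially small fraction of the domain. We show that if a random subspace is translated so as to minimize a randomly tilted average of the function, then its points capture curvature in many independent directions (Theorem 1). Finding the translation is a convex problem of smaller dimension, which we solve recursively.

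Several ingredients are borrowed. The proof of Theorem 1 uses the area formula for monotone maps (Alberti and Ambrosio, 1999) and a dimension count in the spirit of the polynomial method for Kakeya sets (Dvir, 2009). Rounding a shrinking convex set by sampling follows Bertsimas and Vempala (2004). Regenerating random objects with the generator of Nisan (1992) is standard in streaming (Indyk, 2006). Blanchard et al. (2023b) also recurse on the dimension, but by nested partial minimization, whose depth grows in proportion to the memory saved. Our depth is constant.

The result has limits. It concerns optimization with repeated access to the objective, not one-pass regret. The degree of the polynomial is large and grows as $\gamma\to0$, so we report no experiments. We also do not settle the case of a nonsmooth function accessed only through values and subgradients.

Section 2 fixes notation and collects two tools, and Section 3 describes the model. Section 4 presents ICS, and Section 5 uses it for minimization. Section 6 treats nonsmooth objectives, and Section 7 concludes. Proofs are in the appendices.

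## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the closed unit ball. For an index set $J$, the matrix $M_{JJ}$ is a principal submatrix and $M_{\cdot J}$ consists of the columns in $J$. A pair $(z,S)$ is a *$\Gamma$-rounding* of a convex body $K$ if
$$z+S\mathbb B\subseteq K\subseteq z+\Gamma S\mathbb B .$$
The *gauge* of $K$ about $z$ is $p(v)=\inf\{t>0:z+v/t\in K\}$.

Throughout, $d\ge2$, $L\ge\log_2d$ is an integer, and $\gamma\in(0,1)$ is fixed. We put
$$q=\lceil d^{\gamma/2}\rceil,\qquad s=\lfloor4/\gamma\rfloor+1,$$
so that $q^s>d^2$. Subproblems have dimension $n\le d$. "Polynomial" means polynomial in $d$ and $L$, and constants and degrees may depend on $\gamma$.

The *mixed discriminant* $\mathcal D(H_1,\dots,H_k)$ is the symmetric multilinear form on $k\times k$ matrices with $\mathcal D(H,\dots,H)=\det H$. For $H_t=u_tu_t^\top$ it equals $\det[u_1,\dots,u_k]^2/k!$. Hence it is nonnegative on positive semidefinite arguments.

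### 2.1 Implicit Matrices

An *implicit matrix* is a deterministic subroutine that returns any requested entry as a dyadic rational with $O(L)$ bits. Sums and products of implicit matrices can be evaluated entry by entry. The next lemma is elementary; Liu et al. (2025) give much faster linear-space solvers.

**Lemma 1.** *The determinant of an implicit $n\times n$ matrix can be computed exactly with polynomial time, polynomially many entry requests and $O(nL)$ additional bits. If the matrix is positive definite with eigenvalues between $2^{-O(L)}$ and $2^{O(L)}$, the same resources give any entry of its inverse or its Cholesky factor to any prescribed $O(L)$ bits.*

Every matrix that we invert or factor has eigenvalues in such a range. We round these results to $P$ fractional bits, where $P$ is a sufficiently large multiple of $L$. The eigenvalue ranges do not depend on $P$. We can therefore choose $P$ so that rounding changes each relevant quadratic form or ellipsoid by a factor of at most $1.01$.

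### 2.2 Rounding by Sampling

A rounding of polynomial quality can be improved to one of fixed quality by a random walk. The following version keeps the new matrix implicit.

**Lemma 2.** *Let $n\ge2$, and let $K\subseteq\mathbb B$ be a convex body containing a ball of radius $2^{-O(L)}$. Suppose we have a $\Gamma$-rounding $(z,\bar S)$ of $K$, with $\Gamma$ polynomial and $\bar S$ implicit. Suppose also that a deterministic subroutine evaluates the gauge about $z$ to $O(L)$ bits. Then, with any prescribed failure probability $2^{-O(L)}$, we can construct a $4n$-rounding $(z',S)$ with $z'$ explicit and $S$ implicit. The construction, and each request for an entry of $S$, take polynomial time, polynomially many subroutine calls and $O(nL^2)$ additional bits.*

## 3. Convex Optimization with Limited Memory

### 3.1 The Model

We minimize a function $f$ over $\mathbb B$ under two assumptions.

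**Assumption 1.** *The function $f$ is convex and twice continuously differentiable on $\mathbb B$. The quantities $|f|$, $\|\nabla f\|$, $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$ are at most $2^L$.*

**Assumption 2.** *Given a dyadic point $x\in\mathbb B$ and an integer $t$, an oracle returns $f(x)$ with error at most $2^{-t}$. Repeating a query gives the same answer.*

All our queries and answers have $O(L)$ bits per number. Memory counts every bit that the algorithm holds, including any random bit it wants to read twice.

Assumption 1 hardly restricts the geometry of the problem. It requires neither strong convexity nor self-concordance. Up to an additive constant, every $1$-Lipschitz convex function is within $\epsilon$ of one that satisfies it with $L=O(\log(d/\epsilon))$.

### 3.2 Level Sets and Gauges

We first keep the level sets away from the boundary. With $\eta=2^{-2L-2}$, define
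$$\hat f(x)=f(x)+2^{L+2}\eta^{-3}\big(\|x\|^2-1+\eta\big)_+^3,\qquad K_h=\{x\in\mathbb B:\hat f(x)\le h\}.$$
The function $\hat f$ satisfies Assumption 1 with parameter $O(L)$. It equals $f$ on $(1-\eta)\mathbb B$ and exceeds $2^{L+1}$ on the unit sphere. Moreover,
$$f\le\hat f,\qquad \min\hat f\le\min f+2^{-L-2}.\tag{1}$$

Let $\epsilon_0=2^{-L}/(20n)$. Call a pair $(z,h)$ *admissible* if $h\le2^{L+1}$ and $h-\hat f(z)\ge\epsilon_0/2$.

The function $\hat f$ may rise very steeply outside $K_h$, so we measure curvature on a smoothed gauge. Let $\chi$ vanish on $[0,1]$, with $\chi''(t)=6(t-1)(2-t)$ on $[1,2]$ and $\chi''=0$ afterwards. Then $0\le\chi'\le1$ and $\chi(t)\ge t-2$. If $p$ is the gauge of $K_h$ about $z$, put
$$\psi(v)=\tfrac12\chi(p(v))+\tfrac12\sqrt{1+\|v\|^2}.$$
Evaluating $\psi$ requires only $z$, $h$ and the oracle.

**Lemma 3.** *Let $(z,h)$ be admissible.*

1. *At points of norm $2^{O(L)}$, the functions $p$ and $\psi$ can be evaluated deterministically to any prescribed $O(L)$ bits, in polynomial time and $O(nL)$ bits.*
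2. *The Hessian of $\psi$ is bounded and Lipschitz on $\mathbb R^n$, with constants $2^{O(L)}$. Also $\nabla^2\psi(v)\succeq\frac12(1+\|v\|^2)^{-3/2}I$.*
3. *If $(z,S)$ is a $4n$-rounding of $K_h$, then the singular values of $S$ lie in $[2^{-O(L)},1]$. For an integer $\ell=O(L)$, the function $\phi(x)=\psi(Sx)$ satisfies*
$$\|\nabla\phi\|\le1,\qquad\nabla^2\phi\succ0,\qquad\operatorname{tr}\nabla^2\phi\le2^\ell,\qquad\phi(x)\ge\phi(0)+\frac{\|x\|}{8n}-1.\tag{2}$$

Lemma 2 alone does not give an efficient algorithm. Its output $S$ calls the previous matrix polynomially many times, so the cost would multiply at every new level set. We need to replace $S$ by a comparable matrix that no longer refers to its predecessors. This is the task of ICS.

## 4. Implicit Curvature Sketching

### 4.1 The Algorithm

Fix an admissible pair $(z,h)$, and set
$$m=qs\ell,\qquad N=10^8n^8,\qquad\beta=\frac1{32n^2},\qquad\rho=100mn^2.$$

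A *key* $\mathsf k=(v,V,y,\sigma)$ consists of vectors $v,y\in\mathbb R^n$, a matrix $V\in\mathbb R^{n\times m}$, and a seed $\sigma$ that generates points $c_1,\dots,c_N\in[-1,1]^m$. It represents the matrix
$$H(\mathsf k)=\sum_{i=1}^N\frac{H_i}{1+y^\top H_iy},\qquad H_i=\nabla^2\psi(v+Vc_i).$$
By Lemma 3, second differences of $\psi$ give a symmetric implicit matrix $\tilde H(\mathsf k)$ within a factor $1.01$ of $H(\mathsf k)$ in the semidefinite order.

Algorithm 1 collects keys until their sum is large in every direction. The number $\Theta$ is the polynomial bound of Theorem 1 below, rounded up to a power of two.

---

**Algorithm 1** Implicit Curvature Sketching

**Input:** an admissible pair $(z,h)$ and a $4n$-rounding $(z,S)$ of $K_h$, where $n\ge2$ and $S$ is implicit.

Start with an empty list. At all times, $H$ denotes the sum of $\tilde H(\mathsf k)$ over the list, and $Q=S^\top HS$.

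**For** $j=1,\dots,s$, put $r_j=n/q^j$, $k=\lceil r_j/2\rceil$ and $\tau_j=\Theta^{-5j}$. **While** $M=\tau_j(\tau_jI+Q)^{-1}$ has trace greater than $r_j$, perform the following trial.

1. Build a set $J$ of $k$ indices, each time adding the index that maximizes $\det M_{JJ}$.
2. Let $B_0$ have orthonormal columns spanning the range of $M_{\cdot J}$, and let $B$ be $\frac34B_0$ rounded to $P$ bits.
3. Draw $Y\in[-1,1]^{n\times m}$, $b\in[-\beta,\beta]^k$ and $\zeta\in[-1,1]^n$ uniformly, to $P$ bits. Draw a seed $\sigma$ for $(k+2)$-wise independent uniform $P$-bit points $c_1,\dots,c_N\in[-1,1]^m$.
4. Over $\|w\|\le\rho$, minimize to accuracy $2^{-P}$ the function
$$\frac1N\sum_{i=1}^N\phi(Bw+Yc_i)-b^\top w.\tag{3}$$
5. Form $\mathsf k=(SBw,\,SY,\,S\zeta,\,\sigma)$ and $A=S^\top\tilde H(\mathsf k)S$. Append $\mathsf k$ to the list if $\operatorname{tr}A\le\Theta$ and $\det(B^\top AB)\ge\Theta^{-k}$.

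**Output:** the list, together with $(z,h)$.

---

None of the matrices $H$, $Q$, $M$, $B$ and $A$ is stored. For the seed we take $m$ random polynomials of degree at most $k+1$ over a field with $2^P\ge N$ elements. A key therefore occupies $O(nmL)=O(nqL^2)$ bits.

### 4.2 Theoretical Analysis

The first theorem is the geometric fact behind the method. An affine subspace of dimension $m$ carries enough curvature to cover $k$ prescribed directions in the sense of volume, even when $k$ is much larger than $m$. The bound is polynomial in $\ell$, although individual Hessians may be as large as $2^\ell$.

**Theorem 1.** *Let $\phi:\mathbb R^n\to\mathbb R$ be twice continuously differentiable and satisfy (2). Let $B\in\mathbb R^{n\times k}$, with $k\le n$, have singular values in $[1/2,1]$. Let $Y$, $b$, $\zeta$ and the sequence $(c_i)$ be independent and distributed as in Step 3, but with continuous uniform distributions. Let $w$ minimize (3) over $\mathbb R^k$, and put*
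$$G_i=\nabla^2\phi(Bw+Yc_i),\qquad A=\sum_{i=1}^N\frac{G_i}{1+\zeta^\top G_i\zeta}.$$
*Then $\|w\|\le\rho$. With probability at least $1/2$,*
$$\operatorname{tr}A\le\Theta/2\qquad\text{and}\qquad\det(B^\top AB)\ge(2/\Theta)^k,$$
*where $\Theta=(2nm)^{Cs}$ and $C\ge1$ is an absolute constant.*

Each accepted key makes progress in about $k$ deficient directions at once, so few keys are needed.

**Theorem 2.** *Suppose that Step 4 always returns a point of norm at most $\rho$, and that it attains the required accuracy with probability at least $2/3$. Then the following hold.*

1. *Each trial is accepted with probability at least $1/3$, given the past.*
2. *The list never has more than $10sq$ keys, so it occupies $O(d^{1+\gamma}L^2)$ bits.*
3. *At termination, $\Theta^{-5s}I\preceq S^\top HS\preceq10sq\,\Theta I$.*

*Consequently the output determines an implicit matrix $\bar S$ such that $(z,\bar S)$ is a $\Gamma$-rounding of $K_h$, for a fixed polynomial $\Gamma$. An entry of $\bar S$ is computed in polynomial time from the output and the oracle alone.*

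The bound in Theorem 2 is multiplicative and holds in every direction, whatever the spectrum of $S$. In contrast, frequent directions and its robust variant have an additive error determined by the spectral tail.

## 5. Convex Minimization by ICS

Algorithm 2 alternates between improving the rounding, sketching it, and lowering the level.

---

**Algorithm 2** ICS for Convex Minimization

**Input:** a function $f$ on $\mathbb B\subset\mathbb R^n$ satisfying Assumptions 1 and 2.

If $n=1$, use ternary search. Otherwise set $h=2^{L+1}$ and $(z,\bar S)=(0,I/2)$, and repeat the following phase.

1. Apply Lemma 2 to $(z,\bar S)$ to obtain a $4n$-rounding of $K_h$. Call it $(z,S)$.
2. Compute $g$ within $\epsilon_0/4$ of $h-\hat f(z)$. If $g\le\epsilon_0$, **return** $z$.
3. Run Algorithm 1, solving its Step 4 by a recursive call to Algorithm 2.
4. Let $\bar S$ be one half of the matrix given by Theorem 2. Erase $S$ and the previous list of keys.
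5. Set $h\leftarrow h-g/4$.

---

**Theorem 3.** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $f$ satisfy Assumptions 1 and 2 on the unit ball of $\mathbb R^d$, with $L\ge\log_2d$. With probability at least $2/3$, Algorithm 2 returns $z\in\mathbb B$ with*
$$f(z)\le\min_{\mathbb B}f+2^{-L}.$$
*It uses at most $(dL)^{C_\gamma}$ bit operations and oracle queries, and at most $C_\gamma\,d^{1+\gamma}L^2$ bits of memory.*

Consider for example $L=\log^2d$. The standard bounds for gradient methods are then superpolynomial, and cutting-plane methods use $d^{2+o(1)}$ bits. Algorithm 2 runs in polynomial time with $d^{1+\gamma+o(1)}$ bits. At this accuracy and for small $\gamma$, the lower bound of Blanchard (2024) excludes such an algorithm for feasibility with a general separation oracle. Theorem 3 therefore separates smooth minimization from feasibility.

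## 6. Nonsmooth Objectives

The smoothness constants enter only through their logarithms. Hence Theorem 3 applies whenever an extremely slight smoothing of the objective can be evaluated.

An *$r$-local oracle* reveals the restriction of the objective to the ball of radius $r$ around the query. As in Woodworth and Srebro (2019), processing an answer is free in this model, and only the memory kept between queries is counted.

**Corollary 1.** *Let $f$ be convex and $1$-Lipschitz on $2\mathbb B$, with $|f(0)|\le1$. Let $r,\epsilon\in(0,1)$ and $L=\lceil\log_2(d/(r\epsilon))\rceil$. With an $r$-local oracle, an $\epsilon$-minimizer of $f$ on $\mathbb B$ can be found with probability at least $2/3$, using $\mathrm{poly}(d,L)$ queries and $O(d^{1+\gamma}L^2)$ bits.*

Thus a superpolynomial lower bound for Lipschitz minimization at this memory, if one exists, must fail once the oracle reveals a ball of radius $\epsilon$.

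The second consequence concerns losses of linear predictions, the objectives for which sketched Newton methods were designed.

**Corollary 2.** *Let a stream contain $T$ examples $(x_t,y_t)\in\mathbb R^d\times\mathbb R$ with $L$-bit entries, where $L\ge\log_2(dT)$. Consider the total logistic, hinge or absolute loss of the predictions $w^\top x_t$, or the objective $\max_t(w^\top x_t-y_t)$. Each can be minimized over $\|w\|\le2^L$ to accuracy $2^{-L}$, with probability at least $2/3$, in $\mathrm{poly}(d,L)$ passes and $O(d^{1+\gamma}L^2)$ bits.*

The last objective covers high-accuracy linear programming. Both the number of passes and the memory depend only polylogarithmically on the number of constraints.

## 7. Conclusions

We have shown that a preconditioner for a smooth convex function has a description of nearly linear size, provided that decoding may query the function. Such a description can be found and maintained in polynomial time. This removes the quadratic memory of black-box convex minimization without any assumption on the spectrum.

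Two questions remain open. The first is whether the result holds for arbitrary Lipschitz convex functions with a subgradient oracle. Our decoder needs accurate second differences, which such functions need not provide. The second is whether a single polynomial running time is compatible with $d\cdot\mathrm{poly}(L)$ bits of memory.

## Appendix A. The Proofs of Lemmas 1–3

**Proof of Lemma 1.** Scale the matrix $A$ to have integer entries with $O(L)$ bits. Its determinant then has $O(nL)$ bits.

For a prime larger than $n$, compute the residues of $\operatorname{tr}A^j$ for $j\le n$ by repeatedly multiplying each coordinate vector by $A$. This keeps only $O(n)$ residues. Newton's identities then give the residue of $\det A$. Repeat for $O(nL)$ consecutive primes, combining the residues by Chinese remaindering and stopping once the modulus is large enough.

Entries of the inverse are ratios of minors. Let $\Delta_j$ be the $j$-th leading principal minor, with $\Delta_0=1$. For $i\ge j$, the $(i,j)$ entry of the Cholesky factor is
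$$\det A_{\{1,\dots,j-1,i\},\{1,\dots,j\}}\big/\sqrt{\Delta_{j-1}\Delta_j}.$$
These expressions can be rounded within the stated resources. ∎

**Proof of Lemma 2.** We use three published facts.

* **(F1)** A convex body $K'\subset\mathbb R^n$ with centroid $\mu$ and covariance $\Sigma$ satisfies $\mu+\Sigma^{1/2}\mathbb B\subseteq K'\subseteq\mu+(n+1)\Sigma^{1/2}\mathbb B$ (Kannan et al., 1995).
* **(F2)** Let $\nu$ be a log-concave probability measure on a convex body of diameter $D$. Every set $E$ has relative boundary measure at least $\frac2D\min\{\nu(E),1-\nu(E)\}$ (Lovász and Simonovits, 1993).
* **(F3)** For $W\ge\log_2T$, a generator with a seed of $O(W\log T)$ bits fools, to error $2^{-W}$, every read-once branching program of width $2^W$ and length $T$. It runs in polynomial time and in space linear in the seed length (Nisan, 1992).

Let $K'=\bar S^{-1}(K-z)$, so that $\mathbb B\subseteq K'\subseteq\Gamma\mathbb B$. Its gauge $p'$ is $1$-Lipschitz. We estimate its moments by the usual lattice walk (Dyer et al., 1991; Applegate and Kannan, 1991).

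On $[-\Gamma,\Gamma]^n$, take the log-concave density proportional to $\exp(-a(p'-1)_+)$. Its mass outside $K'$ is at most
$$\int_0^\infty n(1+t)^{n-1}e^{-at}\,dt\le\frac n{a-n}.$$
Divide the cube into cells of side $\lambda$, and weight each center by the density computed from the approximate gauge. Take $a$ and then $1/\lambda$ to be sufficiently large polynomials. The first and second moments of this discrete distribution are then within any prescribed inverse polynomial of those of $K'$.

By (F2), the lazy Metropolis walk between adjacent cells has conductance $\Omega(\lambda/(n^{3/2}\Gamma))$. The logarithm of the inverse of its smallest stationary probability is polynomial. It therefore mixes in polynomial time (Sinclair and Jerrum, 1989). Averaging polynomially many runs estimates any one entry of $\mu$ or $\Sigma$ to inverse polynomial accuracy, with any prescribed failure probability $2^{-O(L)}$.

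The gauge subroutine is a fixed function, so each estimator is a read-once branching program with a state of $O(nL)$ bits. Feed all the estimators with the output of (F3) on one stored seed of $O(nL^2)$ bits. By a union bound, all estimates are accurate with the required probability. They form a vector $\hat\mu$ and a symmetric implicit matrix $\hat\Sigma$.

Since $\mathbb B\subseteq K'$, (F1) gives $\Sigma\succeq(n+1)^{-2}I$. Inverse polynomial accuracy thus ensures that $\hat\Sigma$ is within a factor $1.01$ of $\Sigma$, and that $\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le0.01$. Let $R$ be the Cholesky factor of $\hat\Sigma$. By (F1), the rounded pair $z'=z+\bar S\hat\mu$, $S=\frac12\bar SR$ is a $4n$-rounding. ∎

**Proof of Lemma 3.** The set $K_h$ lies in the interior of $\mathbb B$ and contains a ball of radius $2^{-O(L)}$ about $z$. For $v\ne0$, the point $x=z+v/p(v)$ satisfies $\hat f(x)=h$. Convexity gives
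$$|\hat f(z+tv)-h|\ge|t\,p(v)-1|\,(h-\hat f(z))$$
whenever $t\ge0$ and $z+tv\in\mathbb B$. Bisection with approximate values therefore computes $p(v)$, which proves the first claim.

Convexity also gives $\nabla\hat f(x)^\top(x-z)\ge h-\hat f(z)\ge2^{-O(L)}$. By the implicit function theorem,
$$\nabla p(v)=\frac{\nabla\hat f(x)}{\nabla\hat f(x)^\top(x-z)},\qquad\frac{\partial x}{\partial v}=\frac{I-(x-z)\nabla p(v)^\top}{p(v)}.$$
Hence $\nabla p$ and $\nabla^2p$ are bounded and locally Lipschitz on $\{p>1/2\}$, with constants $2^{O(L)}$. The same holds for the Hessian of $\chi\circ p$, and this Hessian vanishes on $\{p<1\}$. So the bounds are global. The function $\chi\circ p$ is convex, and the square-root term supplies the lower bound on $\nabla^2\psi$.

For the third claim, the rounding and the two balls above give the bounds on the singular values of $S$. The rounding also gives $\|x\|/(4n)\le p(Sx)\le\|x\|$. Since $p$ is sublinear, $p(Sx)$ is $1$-Lipschitz. Together with $\|S\|\le1$, the second claim and the properties of $\chi$, this proves (2). ∎

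## Appendix B. The Proof of Theorem 1

In this appendix, $D=2nm$ and all hidden constants are absolute. Let $\mathcal C=[-\beta,\beta]^k$.

We always have $\|Yc\|\le m\sqrt n$ and $\|b\|\le1/(32n)$. By (2), any average $\Phi$ of functions $w\mapsto\phi(Bw+Yc)$ therefore satisfies
$$\Phi(w)-b^\top w-\Phi(0)\ge\frac{\|w\|}{32n}-1-2m\sqrt n.$$
So $\Phi(w)-b^\top w$ has a unique minimizer, and its norm is at most $\rho$.

We first study the continuous average
$$F(w,Y)=\mathbb E_c\,\phi(Bw+Yc),$$
where $c$ is uniform on $[-1,1]^m$. Let $w(Y,b)$ minimize $F(w,Y)-b^\top w$, and write
$$G(c)=\nabla^2\phi\big(Bw(Y,b)+Yc\big).$$
The danger is that minimization pushes the whole subspace into a ridge of $\phi$, whose large curvature would hide all other directions. Lemmas 4 and 5 rule this out.

**Lemma 4.** *There is $\kappa=D^{O(1)}$, with $\kappa\ge1$, for which the following holds. With probability at least $0.9$ over $(Y,b)$, there are matrices $X_1,\dots,X_m\in\mathbb R^{n\times n}$ with*
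$$\|X_j\|\le\kappa,\qquad\mathbb E_c\big\|G(c)^{1/2}(c_jI-X_j)\big\|_F^2\le\kappa^2\qquad(j\le m).\tag{4}$$
*Here and in Lemma 5, $c_j$ is the $j$-th coordinate of $c$.*

**Proof.** Let $U(Y,b)=\min_w\{F(w,Y)-b^\top w\}$. This function is convex in $Y$ because $F$ is jointly convex, and it is concave in $b$. Since $F_{ww}\succ0$, the minimizer is continuously differentiable and $U$ is twice continuously differentiable.

Fix an entry $y=Y_{aj}$ and a coordinate $u=b_l$. Then $|U_y|=|F_y|\le1$ and $U_u=-w_l$. With all other variables fixed, consider the planar map
$$(y,u)\longmapsto(y+U_y,\;u-U_u).$$
The symmetric part of its Jacobian is at least $I$, so the map is injective on $[-1,1]\times[-\beta,\beta]$. Its Jacobian determinant is
$$(1+U_{yy})(1-U_{uu})+U_{yu}^2\ge U_{yy}+(\partial_yw_l)^2.$$
Its image lies in $[-2,2]\times[-\rho-1,\rho+1]$. The change of variables formula gives
$$\mathbb E\big[U_{yy}+(\partial_yw_l)^2\big]\le2(\rho+1)/\beta.\tag{5}$$

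Differentiating the optimality condition gives $F_{wy}+F_{ww}\partial_yw=0$. Therefore
$$U_{yy}=F_{yy}+2F_{yw}\partial_yw+(\partial_yw)^\top F_{ww}\partial_yw=\mathbb E_c\big\|G(c)^{1/2}(c_je_a+B\,\partial_yw)\big\|^2.$$
Let the $a$-th column of $X_j$ be $-B\,\partial w/\partial Y_{aj}$. Summing (5) over $a$, $j$ and $l$ yields
$$\mathbb E\sum_j\Big(\|X_j\|_F^2+\mathbb E_c\big\|G(c)^{1/2}(c_jI-X_j)\big\|_F^2\Big)\le2nmk(\rho+1)/\beta.$$
Markov's inequality completes the proof. ∎

Condition (4) says that, in directions of very large curvature, multiplication by $c_j$ is imitated by a fixed matrix. There are too many polynomials in $c$ for this to be possible.

**Lemma 5.** *If (4) holds, then $\mathbb E_c\operatorname{tr}G(c)\le\Lambda$, where $\Lambda=D^{O(s)}$.*

**Proof.** For a matrix-valued function $Z$, define the norm
$$\|Z\|_G=\big(\mathbb E_c\|G(c)^{1/2}Z(c)\|_F^2\big)^{1/2}.$$
For $\omega=(j_1,\dots,j_s)$, put $c_\omega=c_{j_1}\cdots c_{j_s}$ and $X_\omega=X_{j_1}\cdots X_{j_s}$. We have the telescoping identity
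$$c_\omega I-X_\omega=\sum_{t=1}^sc_{j_1}\cdots c_{j_{t-1}}\,(c_{j_t}I-X_{j_t})\,X_{j_{t+1}}\cdots X_{j_s}.$$
Together with (4), it gives $\|c_\omega I-X_\omega\|_G\le s\kappa^s$.

Split the $m=qs\ell$ coordinates into $\ell$ blocks, and split each block into $s$ groups of size $q$. In one block there are $q^s>n^2$ sequences $\omega$ whose $t$-th index lies in the $t$-th group. The corresponding matrices are linearly dependent. So $\sum_\omega\alpha_\omega X_\omega=0$ for some coefficients with $\max_\omega|\alpha_\omega|=1$. The polynomial $\pi(c)=\sum_\omega\alpha_\omega c_\omega$ then satisfies
$$\mathbb E_c\big[\pi(c)^2\operatorname{tr}G(c)\big]=\Big\|\sum_\omega\alpha_\omega(c_\omega I-X_\omega)\Big\|_G^2\le(sq^s\kappa^s)^2.\tag{6}$$

We claim that $|\pi(c)|\ge(2s)^{-s}$ with probability at least $1/2$. Choose $(j_1,\dots,j_s)$ whose coefficient has absolute value one. Define $\pi_s=\pi$ and $\pi_{t-1}=\partial\pi_t/\partial c_{j_t}$, so that $|\pi_0|=1$. Given the other coordinates, $\pi_t$ is affine in $c_{j_t}$ with slope $\pi_{t-1}$. Hence
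$$\Pr\big(|\pi_t|<|\pi_{t-1}|/(2s)\big)\le1/(2s).$$
A union bound over $t$ proves the claim.

The $\ell$ blocks use disjoint coordinates. So the probability that all $\ell$ polynomials are smaller than $(2s)^{-s}$ in absolute value is at most $2^{-\ell}$. On that event we use $\operatorname{tr}G\le2^\ell$, and elsewhere we use (6). This gives
$$\mathbb E_c\operatorname{tr}G(c)\le1+\ell(2s)^{2s}(sq^s\kappa^s)^2=D^{O(s)}.\qquad∎$$

**Proof of Theorem 1.** We now pass to the finite average
$$\Phi(w)=\frac1N\sum_i\phi(Bw+Yc_i),$$
where $c_i$ again denotes the $i$-th sample point. The Hessian of $\Phi$ need not concentrate. We use only the concentration of its gradient and the multilinearity of the determinant.

*Step 1: a good set of translations.* Let
$$\bar G(w)=\mathbb E_c\nabla^2\phi(Bw+Yc),\qquad\mathcal C'=\Big(1-\frac1{10k}\Big)\mathcal C,$$
and define
$$\mathcal W_Y=\{w:\ \nabla_wF(w,Y)\in\mathcal C',\ \operatorname{tr}\bar G(w)\le\Lambda\}\subseteq[-\rho,\rho]^k.$$
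We have $\Pr(b\in\mathcal C')\ge0.9$. By Lemmas 4 and 5, the point $w(Y,b)$ lies in $\mathcal W_Y$ with probability at least $0.8$. The substitution $b=\nabla_wF(w,Y)$ turns this into
$$\mathbb E_Y\frac1{\operatorname{vol}\mathcal C}\int_{\mathcal W_Y}\det\big(B^\top\bar G(w)B\big)\,dw\ge0.8.\tag{7}$$

*Step 2: expanding the density of the minimizer.* For arbitrary $w$, write $G_i(w)=\nabla^2\phi(Bw+Yc_i)$. For $\mathbf i=(i_1,\dots,i_k)\in\{1,\dots,N\}^k$, let
$$\mathcal D_{\mathbf i}(w)=\mathcal D\big(B^\top G_{i_1}(w)B,\dots,B^\top G_{i_k}(w)B\big)\ge0.$$
Then $\det\nabla^2\Phi(w)=N^{-k}\sum_{\mathbf i}\mathcal D_{\mathbf i}(w)$.

Put $\delta=\beta/(10\rho(1+\Lambda))$. Call $\mathbf i$ *good at $w$* if
$$\mathcal D_{\mathbf i}(w)\ge\delta^k\prod_{t=1}^k\big(1+\operatorname{tr}G_{i_t}(w)\big).$$
Let $\mathcal E$ be the event that some tuple is good at the minimizer of (3). Substitute $b=\nabla\Phi(w)$ and discard nonnegative terms. This gives
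$$\Pr(\mathcal E)\ge\mathbb E_Y\frac1{\operatorname{vol}\mathcal C}\int_{\mathcal W_Y}\frac1{N^k}\sum_{\mathbf i\text{ distinct}}\mathbb E_{(c_i)}\Big[\mathcal D_{\mathbf i}(w)\,\mathbf 1\{\mathbf i\text{ good at }w\}\,\mathbf 1\{\nabla\Phi(w)\in\mathcal C\}\Big]dw.\tag{8}$$

*Step 3: bounding one term.* Fix $Y$, a point $w\in\mathcal W_Y$ and a tuple of distinct indices. Conditional on its $k$ sample points, the remaining points are uniform and pairwise independent. All gradients have norm at most one. So the conditional expectation of $\|\nabla\Phi(w)-\nabla_wF(w,Y)\|$ is at most
$$\frac{2k}N+\frac1{\sqrt N}\le\frac{\beta}{100k}.$$
The cube $\mathcal C'$ is at distance $\beta/(10k)$ from the complement of $\mathcal C$. Hence $\nabla\Phi(w)\in\mathcal C$ with conditional probability at least $0.9$.

Independence of the $k$ points and multilinearity give $\mathbb E\,\mathcal D_{\mathbf i}(w)=\det(B^\top\bar G(w)B)$. The outcomes in which $\mathbf i$ is not good contribute at most $\delta^k(1+\Lambda)^k$ to this expectation.

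The fraction of tuples with distinct indices is at least $1-k^2/N\ge0.9$. Combining these bounds with (7) and (8), we obtain
$$\Pr(\mathcal E)\ge0.81\Big(0.8-\big(\delta(1+\Lambda)\rho/\beta\big)^k\Big)\ge0.81\cdot0.7>0.56.$$

*Step 4: the weights.* On $\mathcal E$, expanding the determinant into mixed discriminants and keeping one good term gives
$$\det\Big(\sum_i\frac{B^\top G_iB}{1+\operatorname{tr}G_i}\Big)\ge\delta^k.$$
Since $\zeta^\top G_i\zeta\le n\operatorname{tr}G_i$, it follows that $\det(B^\top AB)\ge(\delta/n)^k$.

Let $u_i$ be a top unit eigenvector of $G_i$. It is independent of $\zeta$ and has a coordinate of magnitude at least $n^{-1/2}$. Thus $\Pr(|u_i^\top\zeta|\le t)\le t\sqrt n$. With probability at least $0.95$, every $i$ satisfies $|u_i^\top\zeta|\ge1/(20N\sqrt n)$. In that case,
$$\operatorname{tr}A\le\sum_i\frac{n\|G_i\|}{\|G_i\|(u_i^\top\zeta)^2}\le400n^2N^3.$$
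Both conclusions hold with probability greater than $1/2$. Finally, $n/\delta$ and $400n^2N^3$ are both $D^{O(s)}$. ∎

## Appendix C. The Proof of Theorem 2

Every $\tilde H(\mathsf k)$ is positive definite, so $Q$ only increases. Lemma 1 computes the tests in Algorithm 1 exactly. For the minors and the trace of $M$, we use Jacobi's identity
$$\det M_{JJ}=\tau_j^{|J|}\,\frac{\det(\tau_jI+Q)_{J^cJ^c}}{\det(\tau_jI+Q)}.$$
While the list has at most $10sq$ keys, the eigenvalues of $M$ lie in $[2^{-O(L)},1]$. Thus the rounding convention of Section 2.1 applies, and we show below that the list never grows beyond this size.

*The matrix $B$ spans deficient directions.* Adding an index to $J$ multiplies $\det M_{JJ}$ by the corresponding diagonal entry of
$$M-M_{\cdot J}M_{JJ}^{-1}M_{\cdot J}^\top.$$
The subtracted matrix lies between $0$ and $M\preceq I$, and its rank is $|J|\le k-1<r_j/2$. The displayed matrix therefore has trace greater than $r_j/2$. Its largest diagonal entry is at least $r_j/(2n)\ge1/\Theta$. Hence the final set satisfies $\det M_{JJ}\ge\Theta^{-k}$.

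Write $B_0=M_{\cdot J}R$, where $R^\top(M^2)_{JJ}R=I$. Lemma 1 supplies such a matrix $R$ to the required precision. Since $(M^2)_{JJ}\succeq(M_{JJ})^2$,
$$\det(B_0^\top M^{-1}B_0)=\frac{\det M_{JJ}}{\det(M^2)_{JJ}}\le\Theta^k.$$
The factor $3/4$ absorbs the rounding error. So $B$ has singular values in $[1/2,1]$, and
$$\det\big(B^\top(\tau_jI+Q)B\big)\le(\Theta\tau_j)^k.\tag{9}$$

*Acceptance probability.* For the analysis, extend the variables of Step 3 by independent uniform lower-order digits. The extended variables satisfy the hypotheses of Theorem 1.

On the ball of radius $\rho$, the extended version of (3) is $2^{-O(L)}$-strongly convex by Lemma 3. It differs from the actual objective by at most $2^{O(L)-P}$. If Step 4 succeeds, its output is therefore within $2^{O(L)-P/2}$ of the minimizer in Theorem 1.

The Hessians involved are $2^{O(L)}$-Lipschitz and at least $2^{-O(L)}I$. For large enough $P$, the matrix $A$ of Step 5 is thus within a factor $2$ of the matrix in Theorem 1. The trial is accepted with probability at least $\frac12\cdot\frac23$.

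*Number of keys.* Define $t_Q(\lambda)=\operatorname{tr}\big(\lambda(\lambda I+Q)^{-1}\big)$. This quantity is nondecreasing in $\lambda$ and nonincreasing in $Q$. Put $\tau_0=1$ and $r_0=n$. Throughout stage $j$ we have $t_Q(\tau_{j-1})\le r_{j-1}$. The potential
$$\Psi(Q)=\ln\det(\tau_{j-1}I+Q)-\ln\det(\tau_jI+Q)=\int_{\tau_j}^{\tau_{j-1}}t_Q(\lambda)\frac{d\lambda}\lambda$$
is therefore nonincreasing in $Q$, and it lies in $[0,\,5r_{j-1}\ln\Theta]$.

Suppose that $A$ is accepted, and put $A'=\tau_{j-1}A/\Theta\preceq A$. Adding $A'$ to $Q$ increases the first log-determinant by at most $\operatorname{tr}A'/\tau_{j-1}\le1$.

For the second log-determinant we use the following fact. If $E'\succeq E\succ0$, then
$$\frac{\det E'}{\det E}\ge\frac{\det(B^\top E'B)}{\det(B^\top EB)}.$$
To see this, change bases so that $E=I$ and $B$ has orthonormal columns. All eigenvalues of $E'$ are then at least one, and the claim follows from interlacing.

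By this fact, (9) and the acceptance test, the second log-determinant increases by at least
$$k\ln\frac{\tau_{j-1}/\Theta^2}{\Theta\tau_j}=2k\ln\Theta.$$
Hence
$$\Psi(Q+A)\le\Psi(Q+A')\le\Psi(Q)-k\ln\Theta.$$
Since $k\ge r_j/2$, stage $j$ accepts at most $10r_{j-1}/r_j=10q$ keys.

*The final matrix.* At termination, $t_Q(\tau_s)\le n/q^s<1/2$. So every eigenvalue of $Q$ is at least $\tau_s=\Theta^{-5s}$. The upper bound follows by summing the traces of the accepted matrices.

Let $\bar S$ be the Cholesky factor of $H^{-1}$, multiplied by $\frac12\Theta^{-5s/2}$ and rounded. The two bounds on $Q$ give
$$\bar S\mathbb B\subseteq S\mathbb B\subseteq3\sqrt{10sq\,\Theta^{5s+1}}\;\bar S\mathbb B.$$
Thus $(z,\bar S)$ is a $\Gamma$-rounding with $\Gamma$ polynomial. The subroutine for $H$ uses only the keys, the pair $(z,h)$ and the oracle. By Lemma 1, the same is true of $\bar S$. ∎

## Appendix D. The Proof of Theorem 3

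We argue by induction on the depth of the recursion. A call in dimension $n\ge2$ makes calls in dimensions
$$k\le\lceil n/(2q)\rceil\le\max\{1,n/q\}.$$
The depth is therefore at most $s$.

In dimension one, each step of ternary search raises the minimum over the remaining interval by at most a constant times the oracle error. This follows from convexity. So $O(L)$ steps at $O(L)$ bits of precision suffice.

*Recursive calls.* After rescaling $w$ by $\rho$, the objective (3) satisfies Assumption 1 with a parameter $L'=O(L)$, by Lemma 3. We may take $L'\ge P$. Its evaluation subroutine is deterministic once the data of the trial are fixed, so Assumption 2 holds as well. By induction, Step 4 of Algorithm 1 succeeds with probability at least $2/3$.

*Correctness.* We claim that every phase starts with an admissible pair $(z,h)$ and a $2\Gamma$-rounding $(z,\bar S)$ of $K_h$. This holds initially. Assume that Step 1 succeeds, and let $x^*$ minimize $\hat f$.

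The rounding shows that $z-(x^*-z)/(4n)$ lies in $K_h$. By convexity,
$$h-\hat f(z)\ge\frac{h-\hat f(x^*)}{4n+1}.\tag{10}$$
If the algorithm returns, then $h-\hat f(z)\le\frac54\epsilon_0$. Inequality (10) gives $\hat f(z)\le h\le\hat f(x^*)+2^{-L-1}$. By (1), the point $z$ has the required accuracy.

Otherwise $h-\hat f(z)\ge\frac34\epsilon_0$, so Theorem 2 applies. The decrement $g/4$ is between $\frac15$ and $\frac13$ of $h-\hat f(z)$. The new level $h'$ therefore keeps the pair admissible, and convexity gives
$$z+\tfrac12(K_h-z)\subseteq K_{h'}\subseteq K_h.$$
This proves the claim for the next phase. By (10), the gap $h-\hat f(x^*)$ shrinks by a factor of at most $1-1/(25n)$ in each phase. There are thus $O(nL)$ phases.

Give each application of Lemma 2 a sufficiently small failure probability $2^{-O(L)}$, and allow $O(L)$ trials for each key. By Theorem 2 and a union bound, the total failure probability is at most $1/3$. A run that would exceed its time or memory budget stops and returns the origin.

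*Time.* Within one level of the recursion, the subroutines depend on one another as follows.

* The matrix $\bar S$ calls only the oracle.
* The matrix $S$ calls $\bar S$ and the oracle.
* The matrices $Q$ and $B$ call $S$ and the oracle.
* The objective (3) calls $B$, $S$ and the oracle.

Each dependence has polynomial overhead, and the length of the chain does not grow from phase to phase. One level therefore uses polynomial time and polynomially many recursive calls, and it answers each query of those calls in polynomial time. There are at most $s$ levels, and the precision parameter grows by a constant factor per level. The total time is polynomial.

*Memory.* One level holds at most two lists of keys, which occupy $O(nq^2L^2)$ bits. It also holds one seed from Lemma 2, the data of one trial, and a constant number of active subroutines. These need $O(nqL^2)$ bits. Summing over the levels gives $O(dq^2L^2)=O(d^{1+\gamma}L^2)$. ∎

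## Appendix E. The Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Convolve $f$ with a product of $d$ copies of a smooth probability density, scaled to have support in $[-a,a]$, where $a=\min\{r,\epsilon\}/(4d)$. On $\mathbb B$, the result is convex and within $\epsilon/4$ of $f$. Its derivatives of order at most three are $2^{O(L)}$. Its value at a point is determined by one local query. Apply Theorem 3 with accuracy at most $\epsilon/2$. ∎

**Proof of Corollary 2.** The hinge and absolute losses are maxima of two affine functions. Replace each maximum $\max_iu_i$ by $\lambda^{-1}\ln\sum_ie^{\lambda u_i}$. A choice $\lambda=2^{O(L)}$ makes the total error at most $2^{-L-2}$. The logistic loss needs no change.

After the domain is rescaled, each objective satisfies Assumption 1 with parameter $O(L)$. It can be evaluated deterministically to $O(L)$ bits in at most two passes, with $O(dL)$ bits of memory. For the last objective, the first pass finds the maximum and the second sums the shifted exponentials. Apply Theorem 3. ∎

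## References

G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift*, 1999.

D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.

M. Blanchard, J. Zhang, and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. *COLT*, 2023a.

M. Blanchard, J. Zhang, and P. Jaillet. Memory-constrained algorithms for convex optimization. *NeurIPS*, 2023b.

X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. *FOCS*, 2023.

Z. Dvir. On the size of Kakeya sets in finite fields. *Journal of the AMS*, 2009.

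M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 1991.

M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 2016.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 2006.

R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 1995.

J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

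E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

Y. Liu, H.-A. Nguyen, and J. Yang. Numerical linear algebra in linear space. arXiv preprint, 2025.

L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.

H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. *NIPS*, 2016.

L. Luo, C. Chen, Z. Zhang, W.-J. Li, and T. Zhang. Robust frequent directions with application in online learning. *Journal of Machine Learning Research*, 2019.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 1992.

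A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
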